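\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\id}{{\textnormal{id}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{How deep can a kernel machine be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel machine, in the sense of Vertechi and Bergomi, is a kernel with self-adjoint operator values such that $\id-f$ is continuously invertible for every $f$ in its reproducing kernel Hilbert space. The original examples rely on a filtration that orders the computation. We ask how deep a kernel machine on $\R^d$ can be when no filtration is given. Measured by fixed-point iteration, the depth can be infinite exactly when $d\ge 3$. Nevertheless, every kernel machine behaves like a network with $d$ layers. Its stable states obey the continuity estimate of such a network and can be found exactly from $d$ evaluations of $f$. On each of countably many closed sets covering $\R^d$, all its functions share a feedforward architecture with at most $d$ layers; in particular, stable states preserve volume. The estimate also characterizes kernel machines on $\R^d$: the only condition, besides continuity, is that $x-y$ lies outside the range of $K(x,x)+K(y,y)-2K(x,y)$ whenever $x\neq y$.
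\end{abstract}

\section{Introduction}

\paragraph{Background.}
Vertechi and Bergomi~\cite{VB20} model a neural network by one map $f\colon X\to X$ on the space of all its activations. The forward pass with input $b$ solves $x=b+f(x)$, and $f$ is a {\em machine} if this equation is well posed. A kernel is a {\em kernel machine} if its whole Reproducing Kernel Hilbert Space (RKHS) consists of machines, so that training needs no constraint. This sets kernel machines apart from implicit networks, whose weights are restricted by contraction or monotonicity conditions~\cite{EG19,WK20}.

The definition does not mention layers. However, both constructions of kernel machines in~\cite{VB20} start from a filtration of $X$, and the sequel~\cite{VB22} builds its notion of depth on a chain of subspaces. These are sufficient conditions. Structure theorems in the opposite direction are known for spaces of {\em linear} machines of maximal dimension~\cite{Ge58,dSP13}. The closest nonlinear results come from the study of causal loops. Suppose that each coordinate of $x$ is chosen by a separate party, as an arbitrary function of what that party observes. If there is never more than one consistent solution, then there is always exactly one~\cite{BT20}. This can be tested on pairs of configurations~\cite{Do26}, and it does not force a causal order among the parties~\cite{BW16}. A general kernel has no distinguished coordinates, so this theory does not cover it.

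\paragraph{Aim.}
We want to know whether the definition of kernel machine allows, on $\R^d$, anything deeper than a feedforward network with $d$ layers. We assume no regularity beyond the continuity that the definition already requires.

\paragraph{Contributions.}
In the sense of~\cite{VB20}, where depth counts the steps of fixed-point iteration, the answer is yes exactly when $d\ge3$ (\cref{thm:iteration}). In three other senses, every kernel machine on $\R^d$ has depth at most $d$.
\begin{enumerate}
\item {\em Continuity.} The modulus of continuity of a stable state is bounded by the recursion that holds for $d$ layers, up to a factor $2$ per step (\cref{thm:estimate}). An $\alpha$-H\"older kernel has stable states of H\"older exponent $\alpha^{d-1}$, and this is optimal.
\item {\em Architecture.} The space is covered by countably many closed sets, on each of which all functions in the RKHS are computed by one feedforward architecture with at most $d$ layers (\cref{thm:architectures}). Hence stable states preserve volume, and analytic kernel machines are feedforward.
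\item {\em Evaluation.} Kernel interpolation finds the stable state exactly from $d$ evaluations of $f$. Fewer than $d$ rounds of evaluations do not suffice (\cref{thm:interpolation}).
\end{enumerate}
The first result needs only the injectivity of the maps $\id-f$. It therefore yields a necessary and sufficient condition for a kernel on $\R^d$ to be a kernel machine, which involves two points at a time (\cref{thm:criterion}).

The first two results rest on an axiom of~\cite{VB20}: each operator $K(x,y)$ is self-adjoint. This is more than the usual symmetry $K(x,y)^*=K(y,x)$, although it holds for the widely used sums of scalar kernels times positive semidefinite matrices~\cite{ARL12}. We show by examples that it cannot be dropped.

\paragraph{Structure.}
\Cref{sec:machines} fixes the definitions and extracts a rigidity property from self-adjointness. \Cref{sec:existence} proves the continuity estimate and the characterization. \Cref{sec:architectures} constructs the architectures. \Cref{sec:depth} compares iteration with interpolation.

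\section{Kernel machines}
\label{sec:machines}

Let $X=\R^d$, with Euclidean norm $|\cdot|$ and standard basis $e_1,\dots,e_d$. We write composition by juxtaposition.

\subsection{Stable state and depth}

As in~\cite{VB20}, a {\em kernel} is a positive semidefinite operator-valued kernel $K\colon X\times X\to\mathcal L(X)$ such that
\begin{equation}
\label{eq:selfadjoint}
K(x,y)^*=K(x,y)\qquad\text{for all }x,y\in X.
\end{equation}
Let $H$ be its RKHS, and define $K_x\colon X\to H$ by $K_xc=K(\cdot,x)c$. Then $K_x^*f=f(x)$ and $K(x,y)=K_x^*K_y$.

We always assume that the functions in $H$ are continuous, as they must be for a kernel machine. By the uniform boundedness principle, $\|K_x\|$ is then bounded on bounded sets, so $(f,x)\mapsto f(x)$ is jointly continuous.

\begin{definition}[\cite{VB20}]
A continuous map $f\colon X\to X$ is a {\em machine} if $\id-f$ is a homeomorphism. Its {\em stable state} is $S_f=(\id-f)^{-1}$. Its {\em depth} is the least $n$ with $h_{n+1}=h_n$, where
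\[
h_0=\id,\qquad h_{n+1}=\id+fh_n,
\]
and is infinite if there is no such $n$. A kernel is a {\em kernel machine} if every $f\in H$ is a machine and $(f,b)\mapsto S_f(b)$ is continuous on $H\times X$.
\end{definition}

\subsection{Increment spaces}

Our basic object is the set of directions in which a function of $H$ can change between two points.

\begin{definition}
The {\em increment space} of $x,y\in X$ is
\[
V(x,y)=\{f(x)-f(y)\mid f\in H\}=\ran\bigl(K(x,x)+K(y,y)-2K(x,y)\bigr).
\]
We say that $K$ satisfies the {\em two-point condition} if $x-y\notin V(x,y)$ for all $x\ne y$. We call $K$ {\em feedforward} if there is a chain of subspaces
\begin{equation}
\label{eq:chain}
X=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_m=0
\end{equation}
such that, for $0\le j<m$, $x-y\in W_j$ implies $V(x,y)\subseteq W_{j+1}$.
\end{definition}

The two descriptions of $V(x,y)$ agree because $\ran A^*=\ran A^*A$ for $A=K_x-K_y$. The two-point condition says precisely that $\id-f$ is injective for every $f\in H$.

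The sum kernel machines of~\cite{VB20} are feedforward, with $W_j$ the orthogonal complements of the filtration. A feedforward kernel satisfies the two-point condition: choose $j$ with $x-y\in W_j\setminus W_{j+1}$. For a feedforward kernel machine, induction gives $h_j(b)-S_f(b)\in W_j$, so every $f\in H$ has depth at most $m\le d$.

Let $\M$ be the closed linear span of the operators $K_x$ in $\mathcal L(X,H)\simeq H^d$. By \cref{eq:selfadjoint},
\begin{equation}
\label{eq:swap}
A^*B=B^*A\qquad\text{for all }A,B\in\M.
\end{equation}
For $A\in\M$ we put $V(A)=\ran A^*$, so that $V(x,y)=V(K_x-K_y)$. The next lemma says that these spaces cannot rotate.

\begin{lemma}
\label{lem:rigidity}
Let $K$ be a kernel.
\begin{enumerate}
\item If $A_n,A\in\M$ and $A_n^*f\to A^*f$ for all $f\in H$, then $V(A)\subseteq V(A_n)$ for all large $n$. In particular, $\{y\mid v\in V(x,y)\}$ is open for all $x,v\in X$.
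\item The set $\V=\{V(A)\mid A\in\M\}$ is countable. It is finite if $\dim H<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $A_n^*A$ converge to $A^*A$, so for large $n$ their rank is at least $\dim V(A)$. Since $A_n^*A=A^*A_n$, the range of this matrix lies in $V(A_n)\cap V(A)$. This intersection must then be all of $V(A)$. For the openness, take $A_n=K_x-K_{y_n}$ with $y_n\to y$.

A function of $H$ that vanishes at all rational points is zero. Hence the vectors $K_qe_i$ with $q\in\mathbb Q^d$ have dense span, and $H$ and $\M$ are separable. By the first part, $V$ is locally constant on $\M_k=\{A\in\M\mid\rank A=k\}$. A locally constant function on a separable metric space takes countably many values. If $\dim H<\infty$, then $\M_k$ is semialgebraic and so has finitely many connected components~\cite[Sect.~2.4]{BCR98}.
\end{proof}

In quantum information, \cref{eq:selfadjoint} is known as invariance under partial transposition. The ranges and null spaces of positive matrices with this invariance are a standard tool there, see for instance~\cite{KCKL00}.

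\section{Existence and continuity of stable states}
\label{sec:existence}

In this section we assume only that stable states are unique. We derive an a priori bound, from which their existence follows.

\subsection{The layer estimate}

In a feedforward network, one compares a point $x$ with a nearer point $y$ by looking at the first layer in which they differ. The following lemma supplies a suitable $y$ in the absence of layers. Its proof is Browder's partition of unity argument~\cite{Br68}, which \cref{lem:rigidity} makes available.

\begin{lemma}
\label{lem:separation}
Let $K$ satisfy the two-point condition. Let $C\subseteq X$ be nonempty, compact and convex, and let $x\notin C$. Then there is $y\in C$ such that $x+V(x,y)$ does not meet $C$.
\end{lemma}
\begin{proof}
Otherwise the sets $O_z=\{y\in C\mid z-x\in V(x,y)\}$, for $z\in C$, cover $C$. They are relatively open by \cref{lem:rigidity}. Choose a finite subcover $O_{z_1},\dots,O_{z_N}$ and a subordinate partition of unity $\theta_1,\dots,\theta_N$. The continuous map
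\[
s\colon C\to C,\qquad s(y)=\sum_{i=1}^N\theta_i(y)z_i,
\]
satisfies $s(y)-x\in V(x,y)$. By Brouwer's theorem it has a fixed point $y$. Then $y-x\in V(x,y)$, so $x=y\in C$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:estimate}
Let $K$ satisfy the two-point condition, and let $f\in H$. Suppose that $x=b+f(x)$ and $x'=b'+f(x')$. Define
\[
r=|b-b'|,\qquad \omega(R)=\sup_{|y-x'|\le R}\|K_y-K_{x'}\|,
\]
and
\begin{equation}
\label{eq:recursion}
\rho_0=r,\qquad \rho_{j+1}=r+2\|f\|\,\omega(\rho_j).
\end{equation}
Then $|x-x'|\le\rho_m\le\rho_{d-1}$, where $m=\dim V(x,x')$.
\end{theorem}
\begin{proof}
The function $\omega$ is finite and nondecreasing, so the sequence $\rho_j$ is nondecreasing. The two-point condition gives $m\le d-1$.

Let $A=K_x-K_{x'}$, so that
\begin{equation}
\label{eq:difference}
x-x'=b-b'+A^*f.
\end{equation}
Let $\sigma_1\le\dots\le\sigma_m$ be the nonzero singular values of $A$. Put $\sigma_0=0$ and $R_j=r+\sqrt2\,\|f\|\sigma_j$. We claim that
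\begin{equation}
\label{eq:nogap}
\sigma_{j+1}\le\sqrt2\,\omega(R_j)\qquad\text{for }0\le j<m.
\end{equation}

Suppose that this fails for some $j$, and let $C$ be the closed ball of radius $R_j$ about $x'$. Then $x\notin C$, because otherwise $\sigma_{j+1}\le\|A\|\le\omega(R_j)$. By \cref{lem:separation}, there is $y\in C$ such that $x+V(x,y)$ is at distance greater than $R_j$ from $x'$. Thus there is a unit vector $\ell\perp V(x,y)$ with
\begin{equation}
\label{eq:far}
\langle\ell,x-x'\rangle>R_j.
\end{equation}
Let $B=K_y-K_{x'}$. As $V(x,y)^\perp=\ker(A-B)$, we have $A\ell=B\ell$. By \cref{eq:swap},
\[
A^*A\ell=A^*B\ell=B^*A\ell,
\qquad\text{hence}\qquad
|A^*A\ell|\le\omega(R_j)\,\|A\ell\|.
\]
Every eigenvalue $\mu$ of $A^*A$ is at most $\sigma_j^2$ or at least $\sigma_{j+1}^2$. In both cases $\mu\le\sigma_j^2+\mu^2/\sigma_{j+1}^2$. Expanding $\ell$ in an orthonormal eigenbasis, we obtain
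\[
\|A\ell\|^2\le\sigma_j^2+\frac{|A^*A\ell|^2}{\sigma_{j+1}^2}
\le\sigma_j^2+\frac{\omega(R_j)^2}{\sigma_{j+1}^2}\|A\ell\|^2
\le\sigma_j^2+\frac12\|A\ell\|^2.
\]
So $\|A\ell\|\le\sqrt2\,\sigma_j$, and \cref{eq:difference} gives
\[
\langle\ell,x-x'\rangle\le r+\|f\|\,\|A\ell\|\le R_j.
\]
This contradicts \cref{eq:far} and proves the claim.

Now $R_0=r$, and $R_{j+1}\le r+2\|f\|\omega(R_j)$ by \cref{eq:nogap}. By induction $R_j\le\rho_j$. Finally, $|x-x'|\le r+\|f\|\sigma_m\le R_m$ by \cref{eq:difference}.
\end{proof}

Without the factor $2$, \cref{eq:recursion} is the bound obtained by following a perturbation through a feedforward network, one layer at a time. Here the singular values of $K_x-K_{x'}$ take the place of the layers.

\subsection{A characterization of kernel machines}

\begin{theorem}
\label{thm:criterion}
Let $K$ be a kernel on $\R^d$ whose RKHS consists of continuous functions. Then $K$ is a kernel machine if and only if
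\[
x-y\notin\ran\bigl(K(x,x)+K(y,y)-2K(x,y)\bigr)\qquad\text{for all }x\ne y.
\]
\end{theorem}
\begin{proof}
The condition expresses the injectivity of all maps $\id-f$, so it is necessary. Assume that it holds. Applying \cref{thm:estimate} with $x'=0$ and $b'=-f(0)$, we see that the solutions of $x=b+f(x)$ stay bounded when $(f,b)$ ranges over a bounded subset of $H\times X$.

Schaefer's theorem~\cite{Sc55} states that a continuous map $F\colon\R^d\to\R^d$ has a fixed point if the solutions of $x=tF(x)$, $0\le t\le1$, form a bounded set. It applies to $F=b+f$, so every $\id-f$ is bijective.

Let $(f_n,b_n)\to(f,b)$. The sequence $S_{f_n}(b_n)$ is bounded. By joint continuity of evaluation, each of its limit points solves $x=b+f(x)$. It therefore converges to $S_f(b)$.
\end{proof}

\begin{corollary}
\label{cor:holder}
Let $K$ be a kernel machine such that $\|K_x-K_y\|\le\lambda|x-y|^\alpha$ for all $x,y$, where $0<\alpha\le1$. For $f\in H$ and $|b-b'|\le1$,
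\[
|S_f(b)-S_f(b')|\le\Bigl(\,\sum_{j=0}^{d-1}\bigl(2\lambda\|f\|\bigr)^j\Bigr)\,|b-b'|^{\alpha^{d-1}}.
\]
The exponent $\alpha^{d-1}$ is optimal. For $\alpha=1$, so is the degree $d-1$ in $\|f\|$.
\end{corollary}
\begin{proof}
Let $C_0=1$ and $C_{j+1}=1+2\lambda\|f\|C_j$. Since $r\le1\le C_j$, induction in \cref{eq:recursion} gives $\rho_j\le C_jr^{\alpha^j}$.

For optimality, take the feedforward kernel
\[
K(x,y)=\diag\bigl(0,|x_1y_1|^\alpha,\dots,|x_{d-1}y_{d-1}|^\alpha\bigr),
\]
which satisfies the hypothesis with $\lambda=1$. For $t>0$, the function $f(x)=t(0,|x_1|^\alpha,\dots,|x_{d-1}|^\alpha)$ has norm $t\sqrt{d-1}$. We have $S_f(0)=0$, whereas for $r>0$ the last coordinate of $S_f(re_1)$ is $t^{1+\alpha+\dots+\alpha^{d-2}}r^{\alpha^{d-1}}$.
\end{proof}

\begin{remark}
For a diagonal kernel $\diag(k_1,\dots,k_d)$, the two-point condition is the pairwise exclusivity of~\cite{Do26}, where party $i$ observes $k_i(\cdot,x)$ and chooses $x_i$. In that case the existence of solutions also follows from~\cite[Thm.~1]{BT20}, whose proof eliminates one party at a time.

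A general kernel machine does not split into scalar pieces. By~\cite{Be99}, there are five orthonormal real $3\times3$ matrices $a_jc_j^\top$ whose orthogonal complement $\mathcal J$ contains no matrix of rank one. The maps $(z,w)\mapsto(0,Tz)$ on $\R^3\oplus\R^3$, for $T\in\mathcal J$, form an RKHS under the Frobenius norm. The only nonzero block of its kernel is the symmetric matrix
\[
\langle z,z'\rangle\,\id-\sum_{j=1}^5\langle c_j,z\rangle\langle c_j,z'\rangle\,a_ja_j^\top.
\]
This is a kernel machine in which no nonzero function takes values in a line.
\end{remark}

\begin{remark}
\label{rem:hypotheses}
\Cref{thm:criterion} fails without \cref{eq:selfadjoint}. Let $J$ be the rotation of $\R^2$ by a right angle, let $\psi(x)=x/\sqrt{1+|x|^2}$, and let $H$ be spanned by $f=\id+J\psi$. As $\psi$ is the gradient of a strictly convex function,
\[
\bigl\langle J(x-y),(\id-tf)(x)-(\id-tf)(y)\bigr\rangle=-t\,\langle x-y,\psi(x)-\psi(y)\rangle\ne0
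\]
for $t\neq0$ and $x\ne y$. Thus every $\id-tf$ is injective, yet $\id-f$ is bounded.

It also fails in infinite dimension. On $\ell^2$, the kernel $\diag(0,x_1^2y_1^2,x_2^2y_2^2,\dots)$ gives the functions $f(x)=(0,c_1x_1^2,c_2x_2^2,\dots)$ with $c\in\ell^2$. Every $\id-f$ is injective. For $c_j=2^{-j}$, the equation $x=4e_1+f(x)$ forces $x_j=2^{j+1}$, so it has no solution in $\ell^2$.
\end{remark}

\section{Hidden architectures}
\label{sec:architectures}

We now recover actual layers from an arbitrary kernel machine. They are allowed to depend on the region of $X$.

\subsection{Piecewise feedforward structure}

\begin{definition}
An {\em architecture} with $m$ layers is a chain as in \cref{eq:chain}, together with linear maps $M_j\colon X\to W_j$ for $0\le j<m$. Let $\pi_j$ be the orthogonal projection onto $W_j^\perp$. The {\em layers} of a continuous map $f\colon X\to X$ in this architecture are
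\[
l_j=M_jf\pi_j,\qquad 0\le j<m.
\]
\end{definition}

The layer $l_j$ takes values in $W_j$ and is invariant under translation by $W_j$. Hence $\id-l_j$ has inverse $\id+l_j$. Moreover, for $i\le j$, the layer $l_i$ does not depend on $l_j$ in the sense of~\cite{VB20}, that is, $l_i(x+tl_j(y))=l_i(x)$. It follows, as in~\cite[Thm.~2]{VB20}, that
\begin{equation}
\label{eq:factorization}
\id-(l_0+\dots+l_{m-1})=(\id-l_0)\cdots(\id-l_{m-1}).
\end{equation}

\begin{theorem}
\label{thm:architectures}
Let $K$ be a kernel machine on $\R^d$. There is a countable cover of $\R^d$ by closed sets $E_\tau$, each equipped with an architecture with at most $d$ layers, such that every $f\in H$ coincides on $E_\tau$ with the sum of its layers. The interiors of the sets $E_\tau$ have dense union. If $\dim H<\infty$, the cover is finite.
\end{theorem}
\begin{proof}
Call a sequence $\tau=(V_0,\dots,V_{m-1})$ in $\V$ a {\em type} if the spaces
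\[
W_0=X,\qquad W_{j+1}=W_j\cap V_j
\]
decrease strictly to $W_m=0$. Necessarily $m\le d$. By \cref{lem:rigidity} there are countably many types, and finitely many if $\dim H<\infty$. To a type we associate the closed set
\begin{equation}
\label{eq:piece}
E_\tau=\{x\mid f(x)-f(\pi_jx)\in V_j\text{ for all }f\in H\text{ and }0\le j<m\}.
\end{equation}

These sets cover $X$. Indeed, given $x$, start from $W_0=X$ and, as long as $W_j\ne0$, put
\[
V_j=V(x,\pi_jx),\qquad W_{j+1}=W_j\cap V_j.
\]
If $x=\pi_jx$, then $W_{j+1}=0$. Otherwise $x-\pi_jx\in W_j\setminus V_j$ by the two-point condition. In both cases $W_{j+1}\ne W_j$, so we obtain a type $\tau$ with $x\in E_\tau$. The statement about interiors follows from Baire's theorem.

It remains to construct the maps $M_j$ for a given type. Choose a complement $Z_j$ of $W_{j+1}$ in $W_j$. Since $Z_j\cap V_j=0$, there is a linear projection $N_j$ of $X$ onto $Z_j$ that vanishes on $V_j$. Then $\id-N_j$ maps $W_j$ into $W_{j+1}$. Put
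\[
Q_j=(\id-N_{m-1})\cdots(\id-N_j),\qquad Q_m=\id,
\]
so that $Q_0=0$, and define
\[
M_j=Q_{j+1}-Q_j=Q_{j+1}N_j.
\]
These maps sum to $\id$, and $M_j$ vanishes on $V_j$. Its range lies in $W_j$, because the range of $N_i$ does for every $i\ge j$. Therefore, for $x\in E_\tau$ and $f\in H$,
\[
f(x)=\sum_{j=0}^{m-1}M_jf(x)=\sum_{j=0}^{m-1}M_jf(\pi_jx).\qedhere
\]
\end{proof}

If $S_f(b)\in E_\tau$, then \cref{eq:factorization} gives an explicit forward pass:
\begin{equation}
\label{eq:forward}
S_f(b)=(\id+l_{m-1})\cdots(\id+l_0)(b).
\end{equation}
The list of architectures depends only on $K$. Given this list, one finds $S_f(b)$ in finitely many steps by trying the architectures in turn and testing each output in the equation $x=b+f(x)$.

\begin{corollary}
\label{cor:volume}
If $K$ is a kernel machine on $\R^d$, then $S_f$ preserves Lebesgue measure for every $f\in H$.
\end{corollary}
\begin{proof}
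The map $\id-l_j$ acts on each coset of $W_j$ as a translation of that coset, so it preserves measure by Fubini's theorem. By \cref{eq:factorization}, $\id-f$ agrees on each $E_\tau$ with a measure-preserving homeomorphism. Split a Borel set into countably many disjoint Borel parts, each inside some $E_\tau$. Their images under $\id-f$ are disjoint and have the same measures as the parts. Hence $\id-f$ preserves measure, and so does its inverse.
\end{proof}

\Cref{eq:selfadjoint} is needed here too. With $J$ as in \cref{rem:hypotheses}, every $tJ$ is a machine, but $\det(\id-tJ)=1+t^2$.

\subsection{Analytic kernels}

For analytic functions one architecture suffices, and the two-point condition can be replaced by a condition at a single point.

\begin{corollary}
\label{cor:analytic}
Let $K$ be a kernel on $\R^d$ whose RKHS consists of real-analytic functions. The following are equivalent.
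\begin{enumerate}
\item $K$ is a kernel machine.
\item $\id-Df(x)$ is invertible for all $f\in H$ and $x\in X$.
\item $K$ is feedforward.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (3). Then (1) holds by \cref{thm:criterion}. Also $Df(x)W_j\subseteq W_{j+1}$, so $Df(x)$ is nilpotent and (2) holds.

For the converses, it is enough to find a type with $E_\tau=X$. Indeed, $x-y\in W_j$ implies $\pi_ix=\pi_iy$ for $i\le j$, and then \cref{eq:piece} gives $f(x)-f(y)\in V_0\cap\dots\cap V_j=W_{j+1}$.

Under (1), some $E_\tau$ has nonempty interior. It is defined by analytic equations, so it is all of $X$.

Assume (2). For $x,v\in X$, the quotients $(K_{x+tv}-K_x)/t$ converge weakly in $H^d$ as $t\to0$. The limit lies in $\M$, since a closed subspace is weakly closed. Consequently
\[
V'(x,v)=\{Df(x)v\mid f\in H\}
\]
belongs to $\V$. By (2), $v\notin V'(x,v)$ for $v\ne0$. Repeat the covering argument in the proof of \cref{thm:architectures}, now with $V_j=V'(x,v-\pi_jv)$. It shows that the closed sets
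\[
\{(x,v)\mid Df(x)(v-\pi_jv)\in V_j\text{ for all }f\in H\text{ and }0\le j<m\},
\]
indexed by types, cover $X\times X$. By Baire's theorem and analyticity, one of them equals $X\times X$. For that type, $Df(x)W_j\subseteq V_j$ for all $x$. Integrating along the segment from $\pi_jx$ to $x$ gives $E_\tau=X$.
\end{proof}

\begin{remark}
The implication from (2) to (3) is modeled on the theorem of van den Essen and Hubbers~\cite{EH96}, who triangularize polynomial maps with strongly nilpotent Jacobian. Here strong nilpotency is a conclusion. Without \cref{eq:selfadjoint}, condition (2) does not even give injectivity. Alp\"oge's counterexample to the Jacobian conjecture leads to a polynomial map $f$ with nilpotent Jacobian for which $\id-f$ is not injective (see~\cite{dB26}), and one can take $H=\R f$.
\end{remark}

\section{Finite and infinite depth}
\label{sec:depth}

Fixed-point iteration can move from one set $E_\tau$ to another, so \cref{thm:architectures} does not bound its length. We show that it can cycle forever, and then give a replacement that always stops.

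\subsection{Iteration}

Our examples are shears supported in disjoint tubes. In fluid dynamics such vector fields are called Mikado flows~\cite{DS17}.

\begin{proposition}
\label{prop:tubes}
Let $d\ge3$ and $b\in X$. Let $p_1,\dots,p_N,q_1,\dots,q_N\in X$ be such that $p_j\ne q_j$, and such that $p_i-p_j$ and $q_i-q_j$ are linearly independent for $i\ne j$. For every $z$ outside a finite union of affine lines and planes, there are a smooth bounded kernel machine with $\dim H<\infty$ and a function $f\in H$ such that
\[
b+f=q_j\ \text{ near }p_j\text{ for all }j,
\qquad\text{and}\qquad S_f(b)=z.
\]
\end{proposition}
\begin{proof}
Let $z$ avoid the lines through $p_j$ and $q_j$, and the planes $q_j+\spn(p_i-p_j,\,q_i-q_j)$ for $i\neq j$. Put $v_j=q_j-z$ and $L_j=p_j+\R v_j$. For $i\ne j$ the vectors $p_i-p_j$, $v_i$, $v_j$ are independent, so $L_i$ and $L_j$ are skew. Also $z\notin L_j$, because $z$, $p_j$, $q_j$ are not collinear. We can thus choose round tubes about the lines $L_j$ that are pairwise disjoint and avoid $z$.

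Let $\phi_j\colon X\to[0,1]$ be smooth, depend only on the distance to $L_j$, equal $1$ near $L_j$, and vanish outside its tube. Define
\[
K(x,y)=\id+\sum_{j=1}^N\phi_j(x)\phi_j(y)\,v_jv_j^\top.
\]
The functions in $H$ have the form $c+g$, where $c\in X$ and $g=\sum_jt_j\phi_jv_j$. Inside the $j$-th tube, $g$ is parallel to $v_j$ and invariant under translation along $v_j$. Outside the tubes it vanishes. Hence $g(x\pm g(x))=g(x)$, and $\id-g$ has inverse $\id+g$. Every $\id-c-g$ is therefore injective, and $K$ is a kernel machine by \cref{thm:criterion}. The function $f=z-b+\sum_j\phi_jv_j$ has the required properties.
\end{proof}

\begin{theorem}
\label{thm:iteration}
For $d\le2$, every kernel machine on $\R^d$ is feedforward, so its functions have depth at most $d$. For $d\ge3$, there is a smooth bounded kernel machine whose RKHS contains a function of infinite depth. For this function, $h_n(b)$ has period three on a nonempty open set of inputs $b$.
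\end{theorem}
\begin{proof}
For $d=1$, the two-point condition gives $V(x,y)=0$. For $d=2$ it gives $\dim V(x,y)\le1$. Suppose that $V(x,0)$ and $V(y,0)$ are distinct lines, and let $A=K_x-K_0$ and $B=K_y-K_0$. The range of $A^*B=B^*A$ lies in both lines, so $A^*B=0$. Then
\[
(A-B)^*(A-B)=A^*A+B^*B
\]
is invertible, and $V(x,y)=X$, which is impossible. Hence one line $L$ contains every $V(x,0)$, and so every $V(x,y)$. If $0\ne x-y\in L$, then $V(x,y)\ne L$, so $V(x,y)=0$. Thus $K$ is feedforward for the chain $X\supsetneq L\supsetneq0$.

For $d\ge3$, apply \cref{prop:tubes} with
\[
b=e_1,\qquad (p_1,p_2,p_3)=(e_1,e_2,e_3),\qquad (q_1,q_2,q_3)=(e_2,e_3,e_1).
\]
For every small $\varepsilon\in X$, the sequence $h_n(e_1+\varepsilon)$ runs cyclically through $e_1+\varepsilon$, $e_2+\varepsilon$, $e_3+\varepsilon$.
\end{proof}

With $z=0$, this example is a smooth version of the Lugano process, the basic consistent causal loop among three parties~\cite{BW16}.

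\Cref{prop:tubes} also limits every other solver that ignores the kernel. Consider a deterministic procedure that inspects $f$ and its derivatives at $N$ adaptively chosen points. At each new point $p_j$, report the value $q_j-b$ and vanishing derivatives, where $q_j\ne p_j$ avoids the lines $q_i+\R(p_j-p_i)$ for $i<j$. These answers are compatible with almost every value of $S_f(b)$. Hence, for $d\ge3$, no number $N$ of evaluations guarantees any bound on the error.

\subsection{Interpolation}

When the kernel is known, $d$ evaluations are enough. Given $f\in H$ and $b\in X$, let $f_0=0$ and define recursively
\begin{equation}
\label{eq:interpolation}
u_k=S_{f_k}(b),\qquad
f_{k+1}=\operatorname*{argmin}\bigl\{\|g\|\ \big|\ g\in H,\ g(u_j)=f(u_j)\text{ for }0\le j\le k\bigr\}.
\end{equation}
Thus $f_{k+1}=\sum_{j\le k}K(\cdot,u_j)c_j$ is the ordinary kernel interpolant, and each step uses one new value of $f$. The proof of termination adapts the classical conversion of certificates into decision trees~\cite{BI87}, in its form for affine subspaces~\cite{ZS10}. It does not use \cref{eq:selfadjoint}.

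\begin{theorem}
\label{thm:interpolation}
Let $K$ be a kernel machine on $\R^d$, let $f\in H$, and let $z=S_f(b)$. Then $u_k=z$ for all $k\ge\rank K(z,z)$. In particular, $u_d=S_f(b)$.

Conversely, there is a kernel machine on $\R^d$ for which no deterministic procedure finds $S_f(0)$ for all $f\in H$ in $d-1$ rounds, even if it evaluates $f$ at any finite number of points in each round.
\end{theorem}
\begin{proof}
Consider the decreasing sequence of subspaces
\[
U_k=\{g(z)\mid g\in H,\ g(u_0)=\dots=g(u_{k-1})=0\},
\]
which starts from $U_0=\ran K(z,z)$. The vector $w_k=f(z)-f_k(z)$ lies in $U_k$. Suppose that it also lies in $U_{k+1}$, and choose $g\in H$ with $g(u_k)=0$ and $g(z)=w_k$. Then both $u_k$ and $z$ solve
\[
x=b+(f_k+g)(x).
\]
Since $f_k+g$ is a machine, $u_k=z$. Therefore $u_k\ne z$ implies $U_{k+1}\subsetneq U_k$.

If $u_j=z$, then all later interpolants agree with $f$ at $z$, so $u_k=z$ for all $k\ge j$. Hence $u_k\ne z$ forces $U_0\supsetneq\dots\supsetneq U_{k+1}$, and so $k<\rank K(z,z)$.

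For the converse, let $\kappa(s,t)=e^{-(s-t)^2}$ and take the feedforward kernel
\[
K(x,y)=\diag\bigl(1,\kappa(x_1,y_1),\dots,\kappa(x_{d-1},y_{d-1})\bigr).
\]
Its functions are $f(x)=(\phi_1,\phi_2(x_1),\dots,\phi_d(x_{d-1}))$. Here $\phi_1$ is a constant, and the other $\phi_j$ belong to the RKHS of $\kappa$, which interpolates arbitrary finite data. The coordinates of $S_f(0)$ are $z_1=\phi_1$ and $z_j=\phi_j(z_{j-1})$.

We choose $f$ while the procedure runs. After seeing the queries of round $j$, pick $z_j$ different from the $j$-th coordinate of every point queried so far. If $j=1$, put $\phi_1=z_1$. If $j>1$, choose $\phi_j$ with $\phi_j(z_{j-1})=z_j$ and vanishing at the $(j-1)$-th coordinates of the points queried in earlier rounds. This is possible by the choice of $z_{j-1}$. Answer round $j$ using the components $\phi_1,\dots,\phi_j,0,\dots,0$. After round $d-1$, choose $\phi_d$ by the same rule, with $z_d$ arbitrary. The resulting $f$ agrees with all the answers, so these do not determine $z_d$.
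\end{proof}

\Cref{thm:interpolation} counts evaluations of $f$ only. Given the architectures of \cref{thm:architectures}, the points $u_k$ can be computed through \cref{eq:forward} with finitely many evaluations of $K$. We do not claim a bound on that number in terms of $d$.

\section{Conclusions}

On $\R^d$, kernel machines are exactly the kernels that satisfy the two-point condition. For $d\ge3$ this class is larger than the feedforward one, and fixed-point iteration can fail on it. The extra freedom consists in using different architectures in different regions of the state space. It adds no layers: each architecture has at most $d$ of them, and both the worst H\"older exponent and the worst number of evaluations are already attained by feedforward kernels. It also never changes volume, and it disappears for analytic kernels.

Two questions remain open. We do not know whether the Jacobian condition of \cref{cor:analytic} implies the two-point condition for kernels that are merely smooth. We also have no characterization in infinite dimension, where the continuous filtrations of~\cite{VB20} live and where, by \cref{rem:hypotheses}, uniqueness no longer implies existence.

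\end{document}
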